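\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ca}{\mathrm{C}}
\newcommand{\kl}[2]{\mathrm{D}(#1\|#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Trade-off Between Senses and Feedback Rounds in Maximal-Capacity Channel Identification with Large Input Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner senses $k$ unknown discrete memoryless channels with $a$ inputs and $d$ outputs, and must select one whose capacity is within $\eps$ of the largest. Through feedback, she may use up to $r$ successive training sequences, or rounds, per channel. The worst-case number of senses at confidence $9/10$ is shown to be
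\[
\Omega\Big(\frac{ad}{\eps\, r^{5}}\Big)
\quad\text{and}\quad
O\Big(\frac{ad}{\eps\,\min\{r^{3}/\log^{2}(2r),\ \log d\}}\Big)
\]
for fixed $k$ and $\gamma\in(0,1/3)$, large $d$, $d^{2+\gamma}\le a\le d^{1/\gamma}$, $d^{-1+\gamma}\le\eps\le(\log d)^{-4}$ and $r\le\log d$. In this regime, uniform sensing with the plug-in estimator, as proposed by Egger et al., is order-optimal among all policies with a bounded number of rounds. A factor $\log d$ can be saved with $(\log d)^{1/3+o(1)}$ rounds, and this saving requires $\Omega((\log d)^{1/5})$ rounds. The lower bound comes from channels whose capacity encodes the outcome of a pointer-chasing problem. The exact power of $r$ is left open.
\end{abstract}

\begin{IEEEkeywords}
Adaptivity, Capacity estimation, Channel identification, Feedback, Pointer chasing, Sample complexity
\end{IEEEkeywords}

\section{Introduction}

A receiver learns about a channel by observing its response to a known training sequence. When a return link is available, the receiver can also ask for a different sequence, concentrated on the input letters that appear to matter. Each such request costs a round trip. It is therefore natural to ask how many channel senses a given number of round trips can save.

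We study this question for the selection problem of Egger, Bitar, Wachter-Zeh, G\"und\"uz and Weinberger \cite{egger}. There, a learner must find which of $k$ discrete memoryless channels (DMCs) has the largest capacity. In the probably approximately correct (PAC) version \cite{evendar}, any channel within $\eps$ of the best is acceptable. The algorithms of \cite{egger} send all input letters equally often and compute the capacity of the empirical channel. With $a$ inputs and $d$ outputs, they are shown to use about $ad/\eps^2$ senses per channel, up to logarithmic factors. The lower bound of \cite{egger} depends on the instance and does not determine the worst-case role of the alphabets. That paper closes by proposing that the learner steer the transmitter away from unimportant input letters, and notes that the important letters may be unstable under estimation errors.

Several lines of work are related. The entropy of a distribution on $d$ letters can be estimated from $\Theta(d/(\eps\log d)+\eps^{-2}\log^2 d)$ samples, which saves a factor $\log d$ in the first term over the plug-in estimator \cite{valiant,jiao,wuyang}. PAC bounds and sampling strategies for an unknown DMC appear in \cite{tope1,tope2}. Learning a good input distribution with limited interaction is posed as an open problem in \cite{liu}. In standard bandit problems very few rounds are needed. For example, $\log^* k$ rounds give the optimal worst-case cost of finding the best of $k$ arms with a known gap \cite{agarwal}, and $O(\log\log T)$ rounds give the minimax regret with two arms over a horizon $T$ \cite{perchet}. We know of no earlier bound on the cost of capacity estimation in terms of the number of rounds.

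\paragraph{Contributions}
The following statements hold for large $d$, when $a$ is polynomial in $d$ and at least $d^{2+\gamma}$, and $d^{-1+\gamma}\le\eps\le(\log d)^{-4}$. Here $k$ and the confidence are fixed.

Our main result is that every policy with $r\le\log d$ rounds needs $\Omega(kad/(\eps r^5))$ senses (Theorem~\ref{thm:lower}). We also show that the estimator of \cite{egger} needs only $O(ad/\eps)$ senses. Hence the guarantee of \cite{egger} improves by a factor of at least $1/\eps$, and no bounded number of rounds improves its order any further. A growing number of rounds does help. We give an algorithm that saves a further factor of order $\min\{r^3/\log^2(2r),\log d\}$ (Theorems~\ref{thm:est} and~\ref{thm:pac}). It follows that a policy with order-optimal sample complexity must use $\Omega((\log d)^{1/5})$ rounds, even for two channels. The upper bounds hold under weaker conditions, which include the case $a=d$.

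We borrow several ideas. Pointer chasing is the standard source of round lower bounds \cite{nisan}. The closest use known to us is by Canonne and Gur \cite{canonne}, who combine it with codes to separate levels of adaptivity in property testing. Hidden chains also underlie lower bounds for parallel convex optimization \cite{nemirovski}. We hide the pointers by coset coding \cite{ozarow}. The new element is a DMC whose capacity-achieving input distribution decodes and follows them, with a capacity gap that shrinks only polynomially in the length of the chain. Our algorithm adds constraints in the manner of Clarkson \cite{clarkson}, and its analysis uses the dyadic decomposition from the Rademacher--Menshov theorem.

\paragraph{Outline}
Section~\ref{sec:model} defines policies with $r$ rounds. Section~\ref{sec:est} analyzes two capacity estimators, and Section~\ref{sec:pac} turns them into identification policies. Section~\ref{sec:lower} proves the lower bound and can be read independently of these two sections. Section~\ref{sec:concl} concludes. Auxiliary proofs are in the appendix.

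\section{Preliminaries and System Model}\label{sec:model}

Let $a=|\mathcal X|$, $d=|\mathcal Y|$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, $h_{\rm b}$ is the binary entropy, and $\mathbf 1_y$ is the point mass at $y$. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. Logarithms, roots and ratios of vectors are taken entrywise. The \emph{rows} of a DMC $W$ are the distributions $W_x=W(\cdot|x)$, and $PW$ is the output distribution under input distribution $P$. We use both forms of the capacity,
\begin{equation}\label{eq:dual}
\Ca(W)=\max_P \mathrm I(P;W)=\min_Q\max_x\kl{W_x}{Q}.
\end{equation}

There are $k\ge2$ unknown DMCs from $\mathcal X$ to $\mathcal Y$. For each channel the transmitter holds an infinite \emph{training sequence} chosen by the learner. At each time the learner picks a channel, the transmitter sends the next letter of that channel's sequence, and the learner observes the output. This is one \emph{sense}. At any time she may replace a training sequence, or stop and name a channel. All her choices may depend on past observations and on private randomness. A policy is $(\eps,\delta)$-PAC if, on every instance, the named channel has capacity within $\eps$ of the largest with probability at least $1-\delta$.

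\begin{definition}
A policy has \emph{$r$ rounds} if it uses at most $r$ training sequences for each channel, including the initial one. We write $T_r(k,\eps)$ for the infimum, over $(\eps,1/10)$-PAC policies with $r$ rounds, of the worst-case expected number of senses. Without a limit on the rounds we write $T_\infty(k,\eps)$.
\end{definition}

Only changes of the inputs are counted. Switching between channels, eliminating channels and stopping are free. Thus all three algorithms of \cite{egger} have one round in our sense, and $T_\infty$ corresponds to the general model of \cite{egger}.

\begin{assumption}\label{as:base}
A constant $\gamma\in(0,1/3)$ is fixed, $d$ is sufficiently large in terms of $\gamma$, and
\[
2\le a\le d^{1/\gamma},\qquad d^{-1+\gamma}\le\eps\le1,\qquad 1\le r\le\log d .
\]
\end{assumption}

Implied constants depend only on $\gamma$ unless stated otherwise. A probability is \emph{negligible} if it decays faster than every power of $d$, uniformly in the other parameters.

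\section{Capacity Estimators and Their Confidence Intervals}\label{sec:est}

In this section we consider a single channel $W$. We first revisit the plug-in estimator of \cite{egger}.

\begin{proposition}\label{prop:plugin}
Let $a,d\ge2$ and $\delta\in(0,1)$ be arbitrary, and let $\hat W$ be the empirical channel obtained from $n$ senses of each input letter. With probability at least $1-\delta$,
\[
|\Ca(\hat W)-\Ca(W)|\le\frac{2d}{n}+6\log\big(1+\min\{a,d\}\big)\sqrt{\frac{\log(3a/\delta)}{n}} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:plugin}.
\end{proof}

The interval in \cite[Proposition 1]{egger} has width at least $\sqrt{d/n}$ in this notation. Under Assumption~\ref{as:base}, Proposition~\ref{prop:plugin} shows that $n=O(d/\eps)$ suffices.

We now use feedback to go below $d/\eps$. The estimator solves the dual problem in \eqref{eq:dual} with coarse estimates of the rows. Its solution overfits the noise in a few rows. These rows are detected with held-out samples and are sensed accurately in the next round.

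The learner first replaces each observed output by a uniform letter with probability $d^{-2}$. This does not increase the capacity. Conditioning on whether a replacement occurs shows that the loss is at most $d^{-2}\log d+h_{\rm b}(d^{-2})\le\eps/2$. From now on $W$ denotes the modified channel. Its rows lie in
\[
\mathcal Q=\{Q \text{ a distribution on }\mathcal Y:\ Q(y)\ge d^{-3}\text{ for all }y\},
\]
a restricted simplex of the kind used for the pseudo-capacity in \cite{egger}. For $Q\in\mathcal Q$, the entries of $\log Q$ lie in $[-3\log d,0]$. Define
\[
g(r)=\min\Big\{\frac{r^3}{\log^2(2r)},\ \log d\Big\},\qquad \eps_0=\frac{\eps}{24},
\]
and, for a sufficiently large absolute constant $K$,
\[
n=\Big\lceil\frac{Kd}{\eps g(r)}\Big\rceil,\quad
n_1=\Big\lceil\frac{\log^4d}{\eps^2}\Big\rceil,\quad
n_2=\Big\lceil\frac{d\log^3d}{\eps^2}\Big\rceil,\quad
F=\Big\lceil\frac{\log^5d}{\eps}\Big\rceil .
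\]

We need a high-confidence version of the entropy estimators in \cite{valiant,jiao,wuyang}. Results of this kind are known \cite{acharya}, and we include a proof for our range of $\eps$.

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{as:base}, the entropy of any distribution in $\mathcal Q$ can be estimated within $\eps_0$, except with negligible probability, from a Poisson number of samples with mean $O(d/(\eps\log d))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

\begin{algorithm}[t]
\caption{\texttt{RefineCapEst}: capacity estimation in $r$ rounds}\label{alg:est}
\begin{algorithmic}
\State \textbf{Round 1.} For every $x$, obtain from independent samples:
\State \quad an estimate $\hat H_x$ of $\mathrm H(W_x)$ as in Lemma~\ref{lem:entropy};
\State \quad an empirical row $\hat W_x$ from $n$ senses;
\State \quad held-out empirical rows $\check W_{x,1},\dots,\check W_{x,r}$ from $n_1$ senses each
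\State $\mathcal F\gets\{Q\mapsto-\hat H_x-\ip{\hat W_x}{\log Q}:x\in\mathcal X\}$
\For{$t=1,\dots,r$}
\State $e_t\gets\min_{Q\in\mathcal Q}\max_{f\in\mathcal F}f(Q)$, with minimizer $Q_t$
\State $\mathcal S_t\gets\{x\notin\mathcal S_1\cup\dots\cup\mathcal S_{t-1}:|\ip{\check W_{x,t}-\hat W_x}{\log Q_t}|>2\eps_0\}$, cut to at most $F$ letters
\If{$t<r$}
\State \textbf{Round $t+1$.} For every $x\in\mathcal S_t$, obtain an empirical row $\tilde W_x$ from $n_2$ senses
\State Add the functions $Q\mapsto-\hat H_x-\ip{\tilde W_x}{\log Q}$ to $\mathcal F$, keeping the old ones
\EndIf
\EndFor
\State \textbf{Output:} $e_r$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:est}
Under Assumption~\ref{as:base}, Algorithm~\ref{alg:est} has $r$ rounds and estimates the capacity within $\eps$ with probability at least $4/5$. Its expected number of senses is
\begin{equation}\label{eq:cost}
O\Big(\frac{ad}{\eps\,g(r)}+\frac{d\log^9d}{\eps^3}\Big).
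\end{equation}
\end{theorem}

The first term dominates when $a\ge\eps^{-2}\log^{10}d$, and in particular when $a\ge d^2$. The algorithm never estimates the support of a capacity-achieving input distribution, so the instability of that support plays no role. The proof uses two deterministic lemmas.

\begin{lemma}\label{lem:pyth}
Let $\mathcal F$ be a finite family of functions of the form $Q\mapsto c-\ip{U}{\log Q}$, where $c\in\mathbb R$ and $U$ is a distribution. Let $Q'$ minimize $\Phi=\max_{f\in\mathcal F}f$ on $\mathcal Q$. Then $\|\sqrt{Q'}-\sqrt Q\|^2\le\Phi(Q)-\Phi(Q')$ for all $Q\in\mathcal Q$.
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $R$ be a power of two, $E_1\ge\dots\ge E_R\ge0$, $\rho\ge0$, and $z_t,v_t\in\mathbb R^d$. Suppose that $\|\sum_{t\in I}z_t\|^2\le\rho^2|I|$ for all $I\subseteq[R]$, that $\|v_t\|^2\le E_t$, and that $\|v_t-v_s\|^2\le E_t-E_s$ for $t<s$. Then
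\[
\sum_{t=1}^R\ip{z_t}{v_t}\le\rho\sqrt{RE_1}\,\log_2(2R).
\]
\end{lemma}

Both are proved in Appendix~\ref{app:det}.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The expected cost is at most $a\big(O(d/(\eps\log d))+n+rn_1\big)+rFn_2$. Since $d\eps\ge d^\gamma$, we have $rn_1\le n$, and \eqref{eq:cost} follows. It remains to show that $|e_r-\Ca|\le\eps/2$, where $\Ca=\Ca(W)$. Fix a capacity-achieving $P^\star$ and let $Q^\star=P^\star W\in\mathcal Q$. Then $\kl{W_x}{Q^\star}\le\Ca$ for all $x$.

\emph{Step 1: concentration.} Regard $\tilde W_x$ as drawn in advance for every $x$. Except with negligible probability, the following hold for all $x$ and $t$:
\begin{enumerate}
\item[(a)] $|\hat H_x-\mathrm H(W_x)|\le\eps_0$;
\item[(b)] $|\ip{\hat W_x-W_x}{\log Q^\star}|\le\eps_0$ and $|\ip{\check W_{x,t}-W_x}{\log Q_t}|\le\eps_0$;
\item[(c)] $|\ip{\tilde W_x-W_x}{\log Q}|\le\eps_0$ for all $Q\in\mathcal Q$;
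\item[(d)] for each $Q\in\mathcal Q$, fewer than $F$ letters $x'$ satisfy $|\ip{\hat W_{x'}-W_{x'}}{\log Q}|>\eps_0$.
\end{enumerate}
Item (a) is Lemma~\ref{lem:entropy}. Item (b) is Hoeffding's inequality, since $\check W_{x,t}$ is independent of $Q_t$. Item (c) follows from $\Pr[\|\tilde W_x-W_x\|_1>u]\le2^de^{-n_2u^2/2}$ with $u=\eps_0/(3\log d)$.

For (d), round $\log Q$ to a grid of spacing $\eps_0/4$. The grid has at most $d^{2d}$ points, and rounding changes each inner product by at most $\eps_0/2$. The empirical rows are independent, so (d) fails with probability at most
\[
d^{2d}\Big(2a\exp\Big(-\frac{n\eps_0^2}{18\log^2d}\Big)\Big)^F=\exp\big(-\Omega(d\log^2d)\big),
\]
where we used $n\ge d/(\eps\log d)$. By (b) and (d), no set $\mathcal S_t$ is cut.

Next let $\zeta_x=P^\star(x)(\hat W_x-W_x)/\sqrt{Q^\star}$. These vectors are independent and centered. The covariance of $\zeta_x$ is at most $n^{-1}P^\star(x)^2\operatorname{diag}(W_x/Q^\star)$ in the semidefinite order. Jensen's inequality therefore gives
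\begin{align*}
\EE\sum_x\|\zeta_x\|&\le\sum_xP^\star(x)\Big(\sum_y\frac{W_x(y)}{nQ^\star(y)}\Big)^{1/2}\le\sqrt{\frac dn},\\
\EE\sum_{x\ne x'}|\ip{\zeta_x}{\zeta_{x'}}|&\le\sum_{x,x'}P^\star(x)P^\star(x')\Big(\sum_y\frac{W_x(y)W_{x'}(y)}{n^2Q^\star(y)^2}\Big)^{1/2}\le\frac{\sqrt d}{n}.
\end{align*}
Put $\lambda=d/n$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:noise}
\sum_x\|\zeta_x\|\le20\sqrt\lambda,\qquad
\sum_{x\ne x'}|\ip{\zeta_x}{\zeta_{x'}}|\le\frac{20\lambda}{\sqrt d}\le\frac{\lambda}{r^2}.
\end{equation}
We assume (a)--(d) and \eqref{eq:noise} from now on.

\emph{Step 2: the error in one round.} Define
\[
E_t=\Ca+2\eps_0-e_t,\qquad v_t=\sqrt{Q_t}-\sqrt{Q^\star},\qquad z_t=\sum_{x\in\mathcal S_t}\zeta_x .
\]
Every function ever placed in $\mathcal F$ is at most $\Ca+2\eps_0$ at $Q^\star$, and $\mathcal F$ only grows. Hence $E_1\ge\dots\ge E_r\ge0$, and Lemma~\ref{lem:pyth} gives
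\begin{equation}\label{eq:path}
\|v_t\|^2\le E_t,\qquad\|v_t-v_s\|^2\le E_t-E_s\quad(t<s).
\end{equation}

Fix $t$. Let $U_x=\hat W_x$ for $x\in\mathcal S_t$ and $U_x=W_x$ otherwise. Then
\[
-\mathrm H(W_x)-\ip{U_x}{\log Q_t}\le e_t+4\eps_0\qquad\text{for all }x.
\]
For $x\in\mathcal S_t$ this follows from (a). For $x$ in an earlier set it follows from (a) and (c). Every other $x$ passed the held-out test, so (b) gives $|\ip{\hat W_x-W_x}{\log Q_t}|\le3\eps_0$, and the inequality follows from (a).

By (b), the $P^\star$-average of $-\mathrm H(W_x)-\ip{U_x}{\log Q^\star}$ is at least $\Ca-\eps_0$. Subtracting the two averages and using $\log u\le2(\sqrt u-1)$, we get
\begin{equation}\label{eq:key}
E_t-7\eps_0\le\Big\langle P^\star U,\log\frac{Q_t}{Q^\star}\Big\rangle
\le2\Big\langle P^\star U,\sqrt{\frac{Q_t}{Q^\star}}-1\Big\rangle\le2\ip{z_t}{v_t}.
\end{equation}
The last step uses $P^\star U=Q^\star+z_t\sqrt{Q^\star}$ and $\sum_y\sqrt{Q_t(y)Q^\star(y)}\le1$.

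\emph{Step 3: counting rounds.} For $E\ge14\eps_0$, let $R_E$ be the number of indices $t$ with $E<E_t\le2E$. By \eqref{eq:key}, each of them has $\ip{z_t}{v_t}\ge E/4$.

Suppose $R_E\ge1$. The sets $\mathcal S_t$ are disjoint, so by \eqref{eq:noise} at least half of these indices have $\|z_t\|\le40\sqrt\lambda/R_E$. Keep $R$ of them, where $R$ is a power of two and $R_E/4\le R\le R_E$. Every nonempty set $I$ of kept indices satisfies
\[
\Big\|\sum_{t\in I}z_t\Big\|^2\le\sum_{t\in I}\|z_t\|^2+\frac{\lambda}{r^2}\le\frac{41^2\lambda}{R^2}|I|.
\]
Lemma~\ref{lem:chain} and \eqref{eq:path} now give $RE/4\le41\sqrt{2\lambda E/R}\,\log_2(2r)$. Thus $R_E=O\big((\lambda\log^2(2r)/E)^{1/3}\big)$, with an absolute constant.

Sum over $E=14\eps_02^j$, $j\ge0$. The number of indices with $E_t>14\eps_0$ is
\[
O\big((\lambda\log^2(2r)/\eps)^{1/3}\big)=O(r/K^{1/3}),
\]
which is less than $r$ for large $K$. Hence $0\le E_r\le14\eps_0$, and $|e_r-\Ca|\le12\eps_0=\eps/2$.
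\end{proof}

\section{Approximate Best Channel Identification}\label{sec:pac}

To select a channel, we estimate each capacity within $\eps/2$ and name the largest estimate, as \texttt{NaiveChanSel} does in \cite{egger}.

\begin{theorem}\label{thm:pac}
Let Assumption~\ref{as:base} hold and let $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $k/\delta\le d^{1/\gamma}$, then \texttt{NaiveChanSel} with a suitable $n=O(d/\eps)$ senses per input letter is $(\eps,\delta)$-PAC. It has one round and uses $O(kad/\eps)$ senses.
\item[(ii)] For every $k$, there is an $(\eps,\delta)$-PAC policy with $r$ rounds whose expected number of senses is $O(k\log(k/\delta))$ times \eqref{eq:cost}.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Proposition~\ref{prop:plugin} with failure probability $\delta/k$. Accuracy $\eps/2$ is reached with $n=O(d/\eps+\eps^{-2}\log^3d)=O(d/\eps)$.

For (ii), apply Theorem~\ref{thm:est} with $\eps/2$ and $\gamma/2$. Run $O(\log(k/\delta))$ independent copies on each channel, concatenating their inputs within each round. By Hoeffding's inequality, the median estimate errs by more than $\eps/2$ with probability at most $\delta/k$. In both cases a union bound over the channels completes the proof.
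\end{proof}

\section{A Lower Bound for Policies with Few Rounds}\label{sec:lower}

We now show that the saving from feedback grows at most polynomially with the number of rounds.

\begin{assumption}\label{as:tall}
In addition to Assumption~\ref{as:base}, $a\ge d^{2+\gamma}$ and $\eps\le(\log d)^{-4}$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:tall}, for every $k\ge2$,
\[
T_r(k,\eps)=\Omega\Big(\frac{kad}{\eps\,r^5}\Big).
\]
Likewise, estimating the capacity of one channel within $\eps$, with probability $9/10$ and $r$ rounds, requires $\Omega(ad/(\eps r^5))$ expected senses in the worst case.
\end{theorem}

Together with Theorem~\ref{thm:pac}, this gives the following consequences.

\begin{corollary}
Let Assumption~\ref{as:tall} hold and let $k$ be fixed.
\begin{enumerate}
\item[(i)] For every fixed $r$, $T_r(k,\eps)=\Theta(ad/\eps)$, and uniform sensing with the plug-in estimator attains this order.
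\item[(ii)] $T_r(k,\eps)=O(ad/(\eps\log d))$ for $r=\lceil(\log d)^{1/3}(\log\log d)^{2/3}\rceil$.
\item[(iii)] $T_r(k,\eps)/T_\infty(k,\eps)=\Omega(r^{-5}\log d)$. In particular, order-optimal policies need $\Omega((\log d)^{1/5})$ rounds.
\end{enumerate}
\end{corollary}

The hard channel consists of layers of input letters. Each \emph{carrier} letter has a public address, and its row contains a masked pointer to a carrier of the next level. The pointer can be read only by sensing that carrier many times. Between two levels of carriers we place known \emph{decoder} letters. The rows along the pointer path fit together without overlap, and we arrange that this makes them the best letters to use. The capacity then depends on where the path ends.

To prove the theorem, we construct the channel, compute its capacity (Lemma~\ref{lem:cap}), and reduce sensing to pointer chasing (Lemmas~\ref{lem:chase} and~\ref{lem:sim}). The symbols introduced below are local to this section and Appendix~\ref{app:chase}.

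\subsection{Parameters and Codes}

Set
\begin{gather*}
R=2r+1,\qquad\ell=2R,\qquad J=2\ell+1,\qquad\beta=\frac1{12J},\qquad m=200J^2\eps,\\
w=\Big\lceil\frac{2\log d}{\beta^2}\Big\rceil,\qquad
B=\Big\lfloor\frac{d-4}{2Jw}\Big\rfloor,\qquad
A=2\Big\lfloor\frac{a}{4(\ell+1)}\Big\rfloor,\qquad
n=\Big\lfloor\frac{\gamma B\log d}{2m}\Big\rfloor .
\end{gather*}
Then $13\le J\le13r$ and $m\log d\le1$. Also $B=\Theta(d/(r^3\log d))$, so
\begin{equation}\label{eq:orders}
n=\Theta\Big(\frac{d}{\eps r^5}\Big),\qquad AR=\Theta(a).
\end{equation}
Let $\Sigma$ and $\mathcal U$ be vector spaces over $\mathbb F_2$ with $8/\beta\le|\Sigma|<16/\beta$ and $d^{1+\gamma/2}\le|\mathcal U|<2d^{1+\gamma/2}$.

Fix a set $\mathcal A\subset\Sigma^B$ of $A$ \emph{addresses}, any two of which agree in at most $\beta B$ places. Such a set exists: two random words violate the condition with probability at most $(e/8)^{\beta B}$, and $A^2(e/8)^{\beta B}<1$. Declare half of the addresses \emph{marked}, and fix a starting address $p_1$.

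We also use a linear code
\[
v(s,u)=G_1s+G_2u\in\mathbb F_2^w,\qquad s\in\Sigma,\ u\in\mathcal U,
\]
in which $u$ serves as a mask for $s$. We require that
\begin{equation}\label{eq:code}
\text{$v(s,u)$ has relative weight in $[\tfrac12-\beta,\tfrac12+\beta]$ for all $(s,u)\ne(0,0)$.}
\end{equation}
By Hoeffding's inequality, uniformly random matrices $G_1,G_2$ violate \eqref{eq:code} with probability at most $2|\Sigma||\mathcal U|d^{-4}=o(1)$. We fix the matrices in Lemma~\ref{lem:sim}.

The hidden variables are uniform permutations $f_1,\dots,f_\ell$ of $\mathcal A$ and uniform masks $u_{i,p,b}\in\mathcal U$ for $i\in[\ell]$, $p\in\mathcal A$, $b\in[B]$. All are independent. The \emph{pointer path} is given by $p_{i+1}=f_i(p_i)$. We define binary patterns on $[B]\times[w]$, block by block, by
\[
\alpha(p)=\big(v(p(b),0)\big)_{b\in[B]},\qquad
\theta_{i,p}=\big(v(f_i(p)(b),u_{i,p,b})\big)_{b\in[B]}.
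\]

\subsection{The Channel}

We first define an auxiliary channel $V$. Its outputs are divided into \emph{links} $0,\dots,J+1$. Links $0$ and $J+1$ are single letters. Link $j\in[J]$ consists of the letters $(j,b,l,z)$ with $b\in[B]$, $l\in[w]$ and $z\in\mathbb F_2$.

The inputs are divided into \emph{layers} $0,\dots,J$. A row in layer $j$ has mass $1/2$ on link $j$ and mass $1/2$ on link $j+1$. It is specified by a left and a right binary pattern:
\begin{center}
\begin{tabular}{llll}
\toprule
Layer & Input letters & Left pattern & Right pattern\\
\midrule
$0$ & one source & none & $\alpha(p_1)$\\
$2i-1$, $i\in[\ell]$ & carriers $(i,p)$, $p\in\mathcal A$ & $\alpha(p)$ & $\theta_{i,p}$\\
$2i$, $i\in[\ell]$ & decoders $(i,b,s,u)$ & $v(s,u)$ on block $b$ & $v(s,0)$ on block $b$\\
$J$ & terminals $p\in\mathcal A$ & $\alpha(p)$ & none\\
\bottomrule
\end{tabular}
\end{center}
Here $(b,s,u)$ ranges over $[B]\times\Sigma\times\mathcal U$, and the patterns of a decoder are defined only on $\{b\}\times[w]$. A left pattern $\xi$ spreads the mass on link $j$ uniformly over the letters $(j,b,l,\xi(b,l)+1)$. A right pattern $\xi'$ spreads the mass on link $j+1$ uniformly over the letters $(j+1,b,l,\xi'(b,l))$. Thus a right pattern and an equal left pattern in the next layer occupy complementary letters.

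Let $\pi_0,\dots,\pi_J$ be the probability vector with
\[
\sigma_j:=\log\frac{\pi_{j-1}}{\pi_j}=\frac{2J-j}{2J^2},\qquad j\in[J].
\]
Since $0<\sigma_j\le1/J$, every $\pi_j$ lies in $[1/(e(J+1)),\,e/(J+1)]$. For an input $x$ in layer $j$, let $\bar c_x=\log(B/\pi_j)$ if $x$ is a decoder, and $\bar c_x=\log(1/\pi_j)$ otherwise. Define its \emph{cost} as
\[
c_x=\begin{cases}\bar c_x-1/(16J)&\text{if $x$ is a marked terminal},\\ \bar c_x&\text{otherwise}.\end{cases}
\]
Then $0<c_x\le\log d$, so $mc_x\le1$. We can therefore choose $\kappa_x\in(0,1/2]$ with $h_{\rm b}(\kappa_x)=(1-\kappa_x)mc_x$. These numbers depend neither on the hidden variables nor on $G_1,G_2$.

\begin{definition}\label{def:W}
Add two output letters $\circ$ and $*$. The channel $W$ has the rows
\[
W_x=(1-\kappa_x)\big((1-m)\mathbf 1_\circ+mV_x\big)+\kappa_x\mathbf 1_*
\]
for the inputs $x$ of $V$. All remaining inputs have the row $\mathbf 1_*$.
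\end{definition}

The construction uses $2JBw+4\le d$ outputs. The channel $V$ has
\[
1+(\ell+1)A+\ell B|\Sigma||\mathcal U|\le1+a/2+2d^{2+\gamma/2}<a
\]
inputs, so at least one row of $W$ equals $\mathbf 1_*$. Only the carrier rows depend on the hidden variables.

\subsection{The Capacity of the Channel}

\begin{lemma}\label{lem:cap}
Assume \eqref{eq:code}. If $p_{\ell+1}$ is unmarked, then $\Ca(W)=\log2$. If it is marked, then $\Ca(W)>\log2+2\eps$.
\end{lemma}
\begin{proof}
The \emph{path inputs} are the source, the carriers $(i,p_i)$, the decoders $(i,b,p_{i+1}(b),u_{i,p_i,b})$ for $b\in[B]$, and the terminal $p_{\ell+1}$. Let $P^0$ spread mass $\pi_j$ uniformly over the path inputs of layer $j$, and let $Q^0=P^0V$.

On each link $j\in[J]$, the path inputs of layers $j-1$ and $j$ use the same pattern. This \emph{path pattern} is $\alpha(p_i)$ on link $2i-1$ and $\theta_{i,p_i}$ on link $2i$. Hence $Q^0(j,b,l,z)$ equals $\pi_{j-1}/(2Bw)$ when $z$ agrees with the path pattern, and $\pi_j/(2Bw)$ otherwise. Links $0$ and $J+1$ have masses $\pi_0/2$ and $\pi_J/2$.

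Consider any input $x$ in layer $j$. Let $\phi$ and $\phi'$ be the fractions of coordinates in which its left and right patterns differ from the path patterns. The values of $Q^0$ give
\begin{equation}\label{eq:div}
\kl{V_x}{Q^0}=\bar c_x-\tfrac12\sigma_j\phi+\tfrac12\sigma_{j+1}\phi',
\end{equation}
where the term for an absent pattern is omitted. For a path input this equals $\bar c_x$.

Suppose $x$ is not a path input. A decoder then has $\phi\ge\frac12-\beta$ by \eqref{eq:code}. A carrier or terminal has $\phi\ge(1-\beta)(\frac12-\beta)$ by \eqref{eq:code} and the choice of $\mathcal A$. In all cases $\phi\ge\frac12-2\beta$. Also $\phi'\le\frac12+\beta$, because every block of every pattern is a codeword. For $1\le j<J$ we obtain
\[
\sigma_j\phi-\sigma_{j+1}\phi'\ge\frac{\sigma_j-\sigma_{j+1}}2-\frac{3\beta}{J}=\frac1{4J^2}-\frac{1}{4J^2}=0 .
\]
For $j=J$ we have $\frac12\sigma_J\phi\ge1/(16J)$. Therefore
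\begin{equation}\label{eq:off}
\kl{V_x}{Q^0}\le c_x\qquad\text{for every input $x$ off the path.}
\end{equation}

Now let $Q=\frac12\big((1-m)\mathbf 1_\circ+mQ^0\big)+\frac12\mathbf 1_*$. Then $\kl{\mathbf 1_*}{Q}=\log2$. For the other rows, the choice of $\kappa_x$ gives
\begin{equation}\label{eq:WQ}
\begin{aligned}
\kl{W_x}{Q}&=\log2-h_{\rm b}(\kappa_x)+(1-\kappa_x)m\kl{V_x}{Q^0}\\
&=\log2+(1-\kappa_x)m\big(\kl{V_x}{Q^0}-c_x\big).
\end{aligned}
\end{equation}
Give each path input the probability $P(x)=P^0(x)/(2(1-\kappa_x))$, and put the remaining mass on a row $\mathbf 1_*$. The remaining mass is nonnegative because $\kappa_x\le1/2$. We have $PW=Q$, so
\begin{equation}\label{eq:I}
\mathrm I(P;W)=\log2+\frac m2\sum_xP^0(x)(\bar c_x-c_x).
\end{equation}

If $p_{\ell+1}$ is unmarked, \eqref{eq:I} equals $\log2$. By \eqref{eq:div}--\eqref{eq:WQ}, every row has divergence at most $\log2$ from $Q$. Hence $\Ca(W)=\log2$ by \eqref{eq:dual}. If $p_{\ell+1}$ is marked, \eqref{eq:I} gives
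\[
\Ca(W)-\log2\ge\frac{m\pi_J}{32J}\ge\frac{m}{32eJ(J+1)}>\frac{m}{100J^2}=2\eps. \qedhere
\]
\end{proof}

\subsection{From Sensing to Pointer Chasing}

\begin{lemma}\label{lem:chase}
Consider an algorithm that queries values $f_i(p)$ in $R$ batches, each chosen from the answers to earlier batches. If it makes $H$ queries in expectation, then it correctly decides whether $p_{\ell+1}$ is marked with probability at most $5/9+12H/(AR)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chase}.
\end{proof}

A \emph{batch of senses} is a finite list of inputs that is fixed before any of its outputs is seen.

\begin{lemma}\label{lem:sim}
There are matrices $G_1,G_2$ satisfying \eqref{eq:code} with the following property. Suppose a test senses $W$ at most $N$ times in at most $2r$ batches, and correctly decides whether $p_{\ell+1}$ is marked with probability at least $2/3$. Then $N\ge nAR/200$.
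\end{lemma}
\begin{proof}
A sense of the carrier $(i,p)$ can be generated in two steps. The first step selects either a letter outside link $2i$ or a coordinate $(b,l)$ of that link. Its law does not depend on the hidden variables. In the latter case, the second step reads the bit $\theta_{i,p}(b,l)$.

Draw in advance the first steps of the first $n$ senses of every carrier. For a given carrier, let $S_b\subseteq[w]$ be the set of coordinates selected in block $b$. Call the carrier \emph{exposed} if, for some $b$, the rows of $G_2$ indexed by $S_b$ are linearly dependent.

For uniformly random $G_2$, each nonempty set of rows sums to zero with probability $1/|\mathcal U|$. Each sense selects block $b$ with probability at most $m/(2B)$. The probability of exposure is therefore at most
\[
\frac{B}{|\mathcal U|}\,\EE\,2^{|S_1|}\le\frac{B}{|\mathcal U|}\Big(1+\frac m{2B}\Big)^n\le\frac{Bd^{\gamma/4}}{|\mathcal U|}\le d^{-\gamma/4}.
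\]
By Markov's inequality, we can fix $G_1,G_2$ that satisfy \eqref{eq:code} and for which the expected number of exposed carriers is at most $2\ell Ad^{-\gamma/4}$.

For an unexposed carrier, the bits at the selected coordinates are independent and uniform, whatever the permutations are. This holds because $G_2u_{i,p,b}$ restricted to $S_b$ is uniform and the masks are independent. We can thus simulate the test exactly by a query algorithm:
\begin{enumerate}
\item In an initial batch, query $f_i(p)$ for all exposed carriers and draw their masks. For all other carriers, assign independent uniform bits to the selected coordinates.
\item When the test requests a batch of senses, query $f_i(p)$ for each unqueried carrier whose total number of senses would exceed $n$. Draw its masks uniformly among those consistent with the assigned bits. All requested outputs can now be generated.
\end{enumerate}
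The simulation is exact because, given the permutations and the assigned bits, the masks are independent and uniform over their consistent values.

The algorithm uses at most $2r+1=R$ batches and $H\le N/n+4RAd^{-\gamma/4}$ queries in expectation. Lemma~\ref{lem:chase} gives
\[
\frac19\le\frac{12N}{nAR}+48d^{-\gamma/4},
\]
which proves the claim for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an $(\eps,1/10)$-PAC policy with $r$ rounds whose expected number of senses is at most $T$ on every instance. Draw all $k$ channels independently as in Definition~\ref{def:W}, conditioned on an unmarked endpoint. At least $k-1$ indices are named with probability at most $1/2$. Among them, some index $j$ receives at most $T/(k-1)$ senses in expectation. Put $N'=100T/(k-1)$.

To test an unknown $W$, place it in position $j$, simulate the other channels as above, and run the policy. Answer ``marked'' if the policy names $j$, or as soon as it attempts more than $N'$ senses of channel $j$. Otherwise answer ``unmarked''.

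If the endpoint of $W$ is unmarked, the test errs with probability at most $1/2+1/100$. If it is marked, $j$ is the only acceptable answer by Lemma~\ref{lem:cap}, so the test errs with probability at most $1/10$. The two cases are equally likely, and so the test succeeds with probability more than $2/3$.

Finally, the test can read each training sequence in batches of $\lceil N'/r\rceil$ senses, discarding unused outputs when the sequence is replaced. At most $r$ batches are used in full. At most $r$ are used in part, one for each sequence. Hence the test uses at most $2r$ batches and $2N'+2r$ senses. Lemma~\ref{lem:sim} and \eqref{eq:orders} give
\[
\frac{200T}{k-1}+2r\ge\frac{nAR}{200}=\Omega\Big(\frac{ad}{\eps r^5}\Big),
\]
which is the first claim.

For an estimator with expected cost at most $T$, truncate it after $N'=100T$ senses and compare its output with $\log2+\eps$. By Lemma~\ref{lem:cap}, this test succeeds with probability at least $0.89$. The same batching proves the second claim.
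\end{proof}

\section{Conclusion}\label{sec:concl}

We bounded the benefit of adapting the training inputs in maximal-capacity channel identification. Under Assumption~\ref{as:tall} and for fixed $k$, uniform sensing costs $\Theta(ad/\eps)$, and a bounded number of feedback rounds changes only the constant. With $r$ rounds, the factor that can be saved is $\Omega(\min\{r^3/\log^2(2r),\log d\})$ and $O(r^5)$.

The exponents $3$ and $5$ do not match. A factor $r^2$ in the lower bound is spent on the block length $w$, which makes the code nearly equidistant. We do not know whether this can be avoided. The lower bound also requires $a\ge d^{2+\gamma}$ and $\eps\le(\log d)^{-4}$, so it says nothing about square channels or constant accuracy. All constants are far from optimized.

\appendices

\section{Proof of Proposition~\ref{prop:plugin}}\label{app:plugin}

Let $\mu=\log(1+\min\{a,d\})>1$ and $L=\log(3a/\delta)$. If $L>n$ the claim is trivial, since both capacities lie in $[0,\mu]$. Otherwise put $s=\mu^{-1}\sqrt{L/n}\le1/\mu$.

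For any $P$, let $\imath(x;y)=\log(W_x(y)/PW(y))$. Under $P\times W$ we have $\EE e^{-\imath}\le1$ and $\EE e^{\imath}\le\sum_y\max_xW_x(y)\le\min\{a,d\}$. By Jensen's inequality, $\EE e^{|\imath|/\mu}\le e$. Expanding the exponential and using $s\mu\le1$ gives
\begin{equation}\label{eq:mgf}
\EE e^{\pm s\imath}\le1\pm s\,\mathrm I(P;W)+es^2\mu^2 .
\end{equation}

\emph{Upper deviation.} The equality of R\'enyi radius and R\'enyi capacity \cite{csiszar} states that
\[
\min_Q\max_x\sum_yW_x(y)^{1+s}Q(y)^{-s}=\max_P\min_Q\sum_{x,y}P(x)W_x(y)^{1+s}Q(y)^{-s}.
\]
Taking $Q=PW$ on the right and using \eqref{eq:mgf} bounds both sides by $\exp(s\Ca(W)+es^2\mu^2)$. Let $Q$ attain the left side. By Chernoff's bound, for each $x$, with probability at least $1-e^{-L}$,
\[
\ip{\hat W_x}{\log(W_x/Q)}\le\Ca(W)+(e+1)\mu\sqrt{L/n}.
\]
By \cite[Theorem I.3]{agrawal}, $\EE\exp(t\kl{\hat W_x}{W_x})\le(1-t/n)^{-(d-1)}$ for $0\le t<n$. Taking $t=n/2$ shows that $\kl{\hat W_x}{W_x}\le2(d+L)/n$ with probability at least $1-e^{-L}$. The sum of these two bounds is a bound on $\kl{\hat W_x}{Q}$, and hence on $\Ca(\hat W)$ by \eqref{eq:dual}.

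\emph{Lower deviation.} Let $P=P^\star$ achieve capacity, and let $Y_{x,1},\dots,Y_{x,n}$ be the outputs for input $x$. Put $Z_t=\sum_xP^\star(x)\imath(x;Y_{x,t})$. By convexity of the divergence,
\[
\mathrm I(P^\star;\hat W)-\frac1n\sum_tZ_t=\sum_xP^\star(x)\kl{\hat W_x}{W_x}-\kl{P^\star\hat W}{P^\star W}\ge0 .
\]
The $Z_t$ are independent, and $\EE e^{-sZ_t}\le\EE e^{-s\imath}$ by Jensen's inequality. By \eqref{eq:mgf} and Chernoff's bound, $\Ca(\hat W)\ge\Ca(W)-(e+1)\mu\sqrt{L/n}$ with probability at least $1-e^{-L}$.

A union bound over these $2a+1$ events, together with $2L/n\le2\mu\sqrt{L/n}$, completes the proof. \qed

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

Let $N$ be Poisson with mean $\lambda>0$. Define $\Psi(N,\lambda)=N\log(N/\lambda)-N+\lambda$ and $\psi(\lambda)=\EE\Psi(N,\lambda)$. We first show that
\begin{equation}\label{eq:psi}
0\le\psi\le1,\qquad|\psi-\tfrac12|\le\frac2\lambda,\qquad|\psi''|\le\frac1\lambda,\qquad|\psi'|\le\frac2{\sqrt\lambda}.
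\end{equation}
The first bound follows from $0\le\Psi\le(N-\lambda)^2/\lambda$, and it implies the second for $\lambda\le1$. For $\lambda>1$, use
\[
\big|(1+z)\log(1+z)-z-z^2/2+z^3/6\big|\le z^4/3\qquad(z\ge-1)
\]
with $z=N/\lambda-1$, together with the central moments $\lambda$, $\lambda$ and $3\lambda^2+\lambda$ of orders two to four. For the third bound, note that $\psi=\EE[N\log N]-\lambda\log\lambda$. The second derivative of $\EE[N\log N]$ is the expected second forward difference of $N\log N$. That difference lies in $[0,2/(N+1)]$, and $\EE[1/(N+1)]\le1/\lambda$. The fourth bound follows from the first and third by Taylor's theorem on $[\lambda,\lambda+\sqrt\lambda]$.

Let $L=\lfloor(\log d)/12\rfloor$ and substitute $z=e^{-\lambda/L}$. Fix a smooth function $\chi$ with values in $[0,1]$ that is $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. Let
\[
\varphi(z)=\chi(z)\big(\psi(-L\log z)-\tfrac12\big),
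\]
extended continuously to $[0,1]$. By \eqref{eq:psi} and $1-z\le\lambda/L$,
\[
|\varphi(z)+\tfrac12-\psi(\lambda)|=O(1/L),\qquad z(1-z)|\varphi''(z)|=O(L).
\]
We use the weighted Jackson inequality \cite[Theorems 2.1.1 and 7.2.1]{ditzian}. It states that a function $\varphi\in C[0,1]\cap C^2(0,1)$ is uniformly within $O(L^{-2}\sup_zz(1-z)|\varphi''(z)|)$ of a polynomial of degree at most $L$. Let $\sum_jb_jz^j$ be such a polynomial. Its error here is $O(1/L)$.

This polynomial is $O(1)$ on $[0,1]$, and hence $O(7^L)$ on the complex unit circle by Bernstein's growth inequality. Cauchy's estimate gives $\sum_j|b_j|=O(e^{3L})=O(d^{1/4})$. Define
\[
h(N)=\tfrac12+\sum_{j=0}^Lb_j(1-j/L)^N,\qquad 0^0=1 .
\]
Since $\EE(1-j/L)^N=z^j$, we have $|h|=O(d^{1/4})$ and $|\EE h(N)-\psi(\lambda)|=O(1/\log d)$ for all $\lambda$.

Now draw a Poisson number of samples with mean $n_0=K_0d/(\eps\log d)$ from $U\in\mathcal Q$. The counts $N_y$ are independent Poisson variables with means $\lambda_y=n_0U(y)$. The estimator
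\[
\hat H=-1-\frac1{n_0}\sum_y\Big(N_y\log\frac{N_y}{n_0}-N_y-h(N_y)\Big)
\]
satisfies
\[
-n_0\hat H=\sum_yN_y\log U(y)+\sum_y\big(\Psi(N_y,\lambda_y)-h(N_y)\big).
\]
The first sum is compound Poisson, with mean $-n_0\mathrm H(U)$ and jumps of size at most $3\log d$. By Bernstein's inequality, it deviates from its mean by more than $n_0\eps_0/2$ with probability $\exp(-\Omega(d\eps/\log^3d))$.

The second sum has mean $O(d/\log d)$ in absolute value. The Poisson Chernoff bound gives $\Pr[\Psi>t]\le2e^{-t}$, so its independent terms have sub-exponential norm $O(d^{1/4})$. By Bernstein's inequality, it deviates from its mean by more than $d/\log d$ with probability $\exp(-\Omega(\sqrt d/\log^2d))$.

Both probabilities are negligible. Outside these events, $|\hat H-\mathrm H(U)|\le\eps_0/2+O(\eps/K_0)\le\eps_0$ for a large constant $K_0$. \qed

\section{Proofs of Lemmas~\ref{lem:pyth} and~\ref{lem:chain}}\label{app:det}

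\begin{proof}[Proof of Lemma~\ref{lem:pyth}]
By the minimax theorem, some convex combination $\bar f(Q)=\bar c-\ip{\bar U}{\log Q}$ of members of $\mathcal F$ is minimized on $\mathcal Q$ at $Q'$, with $\bar f(Q')=\Phi(Q')$. The optimality conditions give $\bar U(y)=(\nu-\nu_y)Q'(y)$, where $\nu_y\ge0$ and $\nu_y=0$ unless $Q'(y)=d^{-3}$. Summing over $y$ shows that $\nu\ge1$. Whenever $\nu_y>0$ we have $Q'(y)\le Q(y)$. Hence
\[
\Phi(Q)-\Phi(Q')\ge\ip{\bar U}{\log(Q'/Q)}\ge\nu\,\kl{Q'}{Q}\ge\|\sqrt{Q'}-\sqrt Q\|^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For $0\le j\le\log_2R$, let $v_t^{(j)}=v_s$, where $s$ is the last index of the dyadic interval of length $2^j$ that contains $t$. Then
\[
v_t=v_R+\sum_{j<\log_2R}\big(v_t^{(j)}-v_t^{(j+1)}\big).
\]
On a dyadic interval of length $2^{j+1}$, the $j$th difference vanishes on the right half. On the left half it is the constant $v_s-v_{s'}$, where $s$ and $s'$ are the last indices of the two halves. For fixed $j$, the squared norms of these constants sum to at most $E_1$. The squared norms of the sums of $z_t$ over the left halves add up to at most $\rho^2R$. By the Cauchy--Schwarz inequality, each $j$ contributes at most $\rho\sqrt{RE_1}$ to $\sum_t\ip{z_t}{v_t}$. The term $\ip{\sum_tz_t}{v_R}$ obeys the same bound.
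\end{proof}

\section{Proof of Lemma~\ref{lem:chase}}\label{app:chase}

Assume that no query is repeated. Modify the algorithm as follows: whenever a batch would bring the number of queried values of some $f_i$ above $A/10$, it queries all of $f_i$ in that batch. The expected number of queries becomes at most $10H$.

Condition on the history after any number of batches, including the algorithm's randomness. The permutations are then independent, and each is uniform among those consistent with the answers. Let $i_0$ be the least $i$ for which $f_i(p_i)$ has not been queried, if there is one. Both $i_0$ and $p_1,\dots,p_{i_0}$ are determined by the history.

At most $A/10$ values of $f_{i_0}$ are known, so $p_{i_0+1}$ is uniform on a set of at least $0.9A$ addresses. It is independent of the later permutations, which act bijectively. Therefore
\begin{equation}\label{eq:spread}
\Pr[p_i=p\mid\text{history}]\le\frac1{0.9A}\qquad\text{for all }i>i_0\text{ and }p\in\mathcal A .
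\end{equation}

Call a query \emph{lucky} if it asks for $f_i(p_i)$ with $i>i_0$, where $i_0$ is evaluated at the start of its batch. By \eqref{eq:spread}, the expected number of lucky queries is at most $10H/(0.9A)\le12H/A$. Each batch contains at most one query on the path that is not lucky. So if all $\ell=2R$ values on the path are queried, at least $R$ queries were lucky. This has probability at most $12H/(AR)$.

Otherwise $i_0$ exists after the last batch. Half of the addresses are marked, so by \eqref{eq:spread} either answer is correct with conditional probability at most $5/9$. \qed

\end{document}
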